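\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assump}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\diff}{{\rm d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title[A trailing absorbing boundary and a second asset]{Optimal Stopping with a Trailing Absorbing Boundary and a Second Brownian Asset: Duality and Explicit Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study undiscounted optimal stopping for two correlated driftless Brownian motions, the first of which is absorbed when it falls a distance $b$ below its running maximum. The reward is linear in that maximum and may depend in any continuous way on the drawdown. It is convex, and linear at infinity, in the second Brownian motion or in its drawdown. We characterize the value function by a Monge--Amp\`ere analogue of the smallest concave majorant. The characterization has a symmetry which makes this class of problems self-dual: a Legendre transform in each variable exchanges the distance to the absorbing boundary with the largest slope of the reward.

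When the reward is a choice between two payoffs linear in the second Brownian motion, or is linear in the second running maximum, the dual problem is solved by waiting until absorption. This gives the value and the stopping region explicitly, for arbitrary continuous functions of the drawdown and every correlation in $(-1,1)$. We apply the result to a leveraged bank with a second source of risk. We also find the sharp constant in the Dubins--Schwarz inequality for a sum of two correlated maxima.
\end{abstract}

\maketitle
\noindent{\small\textbf{Key words:} Optimal stopping; running maximum; drawdown; Legendre transform; Monge--Amp\`ere equation; maximal inequalities.\\
Mathematics Subject Classification (2020): Primary: 60G40; Secondary: 60J65, 35J96, 60E15.}

\section{Introduction}

For a one-dimensional diffusion, optimal stopping is a geometric problem. After a change of scale, the value function is the smallest concave majorant of the reward; see Dynkin \cite{dynkin} and Dayanik and Karatzas \cite{DK}. No guess about the stopping region is needed. Much is also known when the state is one process together with its running maximum; see Dubins et al.\ \cite{DSS}, Peskir \cite{peskir} and Ott \cite{ott}. The situation is different when there are two sources of noise. One can characterize the stopping region by integral equations, as in Christensen et al.\ \cite{CCMS}, or turn to algorithms, as in Egami and Koike \cite{EK}. Explicit solutions, however, are confined to special rewards, and most of them rest on a symmetry that removes one variable.

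Egami and Oryu \cite{EO} introduced a stopping problem in which the state is absorbed once it is a distance $b$ below its running maximum. It models a bank whose debt grows with its assets. They split the problem into one-dimensional problems, one for each level of the maximum, and they point out how little is known about two state variables, even without jumps. For later work with one underlying process, see \cite{EO2} and Palmowski and St\c{e}pniak \cite{PS}.

We add a second source of noise to the Brownian version of this model. Let $Y$ be the drawdown of a Brownian motion, absorbed at $b$. Let $Z$ be a second Brownian motion, or its drawdown, and let $\rho\in(-1,1)$ be the correlation of the noises driving $Y$ and $Z$. After removing the running income and a term linear in the maximum, we maximize the expectation of
\[
\max_{0\le p\le a}\,[\,pZ_\tau+G(Y_\tau,p)\,],
\]
where $G$ is any continuous function. There is no drift and no discounting. Since $Z$ moves during each excursion of $Y$, looking at excursions no longer lowers the dimension. Our results are as follows.

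\begin{itemize}
\item[(1)] The value function is $V(y,z)=\max_p[pz+M(y,p)]$. Here $M$ is the smallest majorant of $G$ for which $M+\rho yp$ is concave with Hessian determinant at least $1-\rho^2$, subject to one monotonicity condition for each drawdown. This description is symmetric in $y$ and $p$. Hence
\begin{equation}\label{eq:intro}
V(y,z)=\max_{0\le p\le a}\ \inf_{\xi\in\R}\,[\,pz-y\xi+H(p,\xi)\,],
\end{equation}
where $H$ is the value of a second stopping problem of the same kind, with $a$ and $b$ interchanged (Theorem \ref{thm:dual}).
\item[(2)] Suppose that $Z$ is a Brownian motion and the reward is $\max\{g_0(Y),aZ+g_1(Y)\}$, or that $Z$ is a drawdown and the reward is $aZ+g_1(Y)$. Then the second problem has no free boundary, and $H$ is an explicit integral of the Legendre transforms of the $g_i$ (Theorem \ref{thm:explicit}). The stopping region is read off from a boundary derivative of $H$ (Proposition \ref{prop:region}). The $g_i$ are arbitrary continuous functions, and nothing is assumed about the shape of the stopping region.
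\item[(3)] For the running maxima $S^1,S^2$ of two standard Brownian motions with correlation $\rho$, and for $\alpha,a>0$, we find the best constant $C$ in $\E[\alpha S^1_\tau+aS^2_\tau]\le C\sqrt{\E\tau}$ (Theorem \ref{thm:ineq}). The limit $\rho\to1$ is the inequality of Dubins and Schwarz \cite{DS}. For $\alpha=a=1$, the limit $\rho\to-1$ is the bound $\sqrt3$ of Dubins et al.\ \cite{DGM} on the range.
\end{itemize}

The transformations that we use have a long history in analysis. The closest work is that of Donaldson \cite{donaldson}. For regular solutions on the product of a closed manifold and a line, he shows that one Legendre transform turns an obstacle problem with two payoffs into a nonlinear Dirichlet problem. On a circle this is a Monge--Amp\`ere equation. That a partial Legendre transform linearizes the planar Monge--Amp\`ere equation with constant right-hand side is classical; see Schulz \cite{schulz}. So is the hodograph method for planar free boundaries; see Polubarinova-Kochina \cite{PK}. A minimax transform like \eqref{eq:intro} was applied to Bellman functions, in a different setting, by Ivanisvili et al.\ \cite{INV}. To our knowledge, the duality between stopping problems with reflection and absorption is new, as are the resulting formulas for arbitrary $g_i$ and the inequality for correlated maxima.

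Section \ref{sec:model} sets up the model and collects three lemmas. Section \ref{sec:solution} proves the duality and derives the explicit solution. Section \ref{sec:bank} treats two problems of a bank and the maximal inequality.

\section{Mathematical Model}\label{sec:model}

Let $X^1$ and $X^2$ be standard Brownian motions started at $0$ with $\langle X^1,X^2\rangle_t=\rho t$, where $\rho\in(-1,1)$. Put $\nu:=\sqrt{1-\rho^2}$. Stopping times refer to the usual augmentation $\{\F_t\}$ of the filtration of $(X^1,X^2)$. Fix $a,b>0$. For $y\in[0,b]$ and $z\in\R$, the running maxima are
\[
S^1_t:=y\vee\sup_{u\le t}X^1_u,\qquad S^2_t:=z\vee\sup_{u\le t}X^2_u .
\]
The state process of \emph{type} $(\delta,\eps)\in\{0,1\}^2$ is
\[
Y_t:=\begin{cases}S^1_t-X^1_t,&\delta=1,\\ y-X^1_t,&\delta=0,\end{cases}
\qquad
Z_t:=\begin{cases}S^2_t-X^2_t,&\eps=1,\\ z-X^2_t,&\eps=0.\end{cases}
\]
We indicate $(y,z)$ by writing $\E^{y,z}$. Note that $Z_t\ge z-X^2_t$, and that $Z_0=z^+$ if $\eps=1$. The absorption time $\zeta_b$ is the first time that $Y=b$ if $\delta=1$, and the first time that $Y\in\{0,b\}$ if $\delta=0$. Its mean is $b^2-y^2$ in the first case and $y(b-y)$ in the second.

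The trailing boundary $S^1-b$ corresponds to $\delta=1$. We include $\delta=0$ because it arises in the dual problem. For $\delta=1$, we wish to compute
\begin{equation}\label{eq:problem}
\bar V(y,z):=\sup_{\tau\le\zeta_b}\E^{y,z}\left[\int_0^\tau f(Y_t)\diff t+\alpha(S^1_\tau-S^1_0)+\bar g(Y_\tau,Z_\tau)\right],
\end{equation}
where $f$ is continuous on $[0,b]$ and $\alpha\in\R$. As in the Brownian example of \cite{EO}, the reward can be collected at the moment when the boundary is reached.

\begin{assump}\label{ass}
There is a continuous function $\bar G$ on $[0,b]\times[0,a]$ such that
\[
\bar g(y,z)=\max_{0\le p\le a}[pz+\bar G(y,p)].
\]
\end{assump}

We may think of $p$ as an action chosen upon stopping. A finite menu of payoffs $p_iz+\bar g_i(y)$, with $0=p_0<\dots<p_n=a$ and continuous $\bar g_i$, is covered by interpolating linearly in $p$.

\subsection{Note on the Optimal Strategy}
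Put $\bar f(y):=-\alpha y-2\int_0^y(y-u)f(u)\diff u$. By It\^o's formula, the first two terms in \eqref{eq:problem} have expectation $\bar f(y)-\E^{y,z}\bar f(Y_\tau)$. Hence $\bar V=\bar f+V$, where, with $G:=\bar G-\bar f$,
\begin{equation}\label{eq:V}
V(y,z):=\sup_{\tau\le\zeta_b}\E^{y,z}g(Y_\tau,Z_\tau),\qquad g(y,z):=\max_{0\le p\le a}[pz+G(y,p)].
\end{equation}
From now on we study \eqref{eq:V} for an arbitrary continuous $G$ and for all four types.

\begin{lemma}\label{lem:basic}
The function $V$ is uniformly continuous on $[0,b]\times\R$, and it is convex and nondecreasing in $z$. Moreover, $V\ge g$, the difference $V-az^+$ is bounded, and
\begin{equation}\label{eq:super}
V(y,z)\ge\E^{y,z}V(Y_T,Z_T)\quad\text{for every stopping time }T\le\zeta_b.
\end{equation}
The first entry time of $(Y,Z)$ into $\{V=g\}$ is optimal.
\end{lemma}

\begin{proof}
Both $g(y,\cdot)$ and the map $z\mapsto Z_t$ are convex and nondecreasing, with Lipschitz constants $a$ and $1$. Hence $V(y,\cdot)$ is convex, nondecreasing and $a$-Lipschitz. Taking $\tau=0$ gives $V\ge g$. The function $g-az^+$ is bounded, $|Z_t^+-z^+|\le2\sup_{u\le t}|X^2_u|$, and $\E\zeta_b\le b^2$. So $V-az^+$ is bounded by Doob's inequality.

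Now start two processes from $(y,z)$ and $(y',z)$ with the same noise, and put $\eta=|y-y'|$. Then $|Y-Y'|\le\eta$. When one process is absorbed, the other is within $\eta$ of an absorbing point, so $\E|\zeta_b-\zeta'_b|\le2b\eta$. On any time interval, the oscillations of $Y$ and $Z$ are at most twice those of $X^1$ and $X^2$. Doob's inequality then gives
\[
\E\sup_t\big|(Y,Z)_{t\wedge\zeta_b}-(Y',Z)_{t\wedge\zeta'_b}\big|=O(\sqrt\eta),
\]
uniformly in the starting points. Since $g$ is uniformly continuous, so is $V$.

Thus the reward and the value are continuous, the stopped reward process has an integrable supremum, and $\zeta_b<\infty$. Under these conditions, the stopped process $V(Y,Z)$ is the Snell envelope of the reward, and the first entry time is optimal; see \cite[Chapter 3]{shiryaev} and \cite[Section 2]{PSh}. Optional sampling gives \eqref{eq:super}.
\end{proof}

\subsection{Legendre transforms}
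We say that $Q$ \emph{touches $N$ from below} at a point if $Q=N$ there and $Q\le N$ nearby. We call a continuous concave function $N$ on $[0,b]\times[0,a]$ \emph{$\nu$-concave} if $\det D^2Q\ge\nu^2$ for every quadratic polynomial $Q$ that touches $N$ from below at an interior point. For smooth concave $N$, this means $\det D^2N\ge\nu^2$.

Put $\Delta_\nu:=\partial_{yy}+\nu^2\partial_{zz}$. Recall that a continuous function $u$ is $\Delta_\nu$-superharmonic if and only if $\Delta_\nu\varphi\le0$ for every quadratic polynomial $\varphi$ that touches $u$ from below; see \cite[Chapter 2]{CC}. The next lemma is a version, for nonsmooth supersolutions, of the classical computation in \cite{donaldson,schulz}.

\begin{lemma}\label{lem:legendre}
Let $N$ be continuous and concave on $[0,b]\times[0,a]$, and put
\[
u(y,z):=\max_{0\le p\le a}[pz+N(y,p)].
\]
Then $u$ is $\Delta_\nu$-superharmonic on $(0,b)\times\R$ if and only if $N$ is $\nu$-concave.
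\end{lemma}

\begin{proof}
For a quadratic polynomial $Q(y,p)$ with $Q_{pp}=-k<0$, put $Q^\sharp(y,z):=\max_{p\in\R}[pz+Q(y,p)]$. Then $Q^\sharp_{zz}=1/k$ and $Q^\sharp_{yy}=Q_{yy}+Q_{yp}^2/k$, so that
\begin{equation}\label{eq:key}
\Delta_\nu Q^\sharp=\frac{\nu^2-\det D^2Q}{k}.
\end{equation}

Suppose that $u$ is superharmonic, and let $Q$ touch $N$ from below at an interior point $(y_0,p_0)$. Since $N$ is concave, $D^2Q\le0$ and the tangent plane of $Q$ at this point supports $N$. Subtract from $Q$ a small multiple of the squared distance to $(y_0,p_0)$, so that $Q_{pp}<0$. With $z_0:=-Q_p(y_0,p_0)$, we have
\[
u(y_0,z_0)=p_0z_0+N(y_0,p_0)=Q^\sharp(y_0,z_0).
\]
For $(y,z)$ near $(y_0,z_0)$, the maximizer that defines $Q^\sharp$ is near $p_0$, and so $Q^\sharp\le u$ there. Hence $\det D^2Q\ge\nu^2$ by \eqref{eq:key}. It remains to let the small multiple tend to zero.

Conversely, let $N$ be $\nu$-concave. Suppose that a quadratic $\varphi$ with $\Delta_\nu\varphi>0$ touches $u$ from below at $(y_0,z_0)\in(0,b)\times\R$. As a partial maximum of a concave function, $u$ is concave in $y$. Hence $\varphi_{yy}\le0$ and $\varphi_{zz}>0$. Put $p_0:=\varphi_z(y_0,z_0)$ and fix a small $\eta>0$. The two inequalities
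\[
u(y,z_0\pm\eta)-p(z_0\pm\eta)>u(y,z_0)-pz_0
\]
hold at $(y,p)=(y_0,p_0)$, and therefore near this point. They give $0<p_0<a$, because the slopes of $u(y_0,\cdot)$ lie in $[0,a]$. By convexity in $z$, they also show that, near $(y_0,p_0)$,
\[
N(y,p)=\inf_{z\in\R}[u(y,z)-pz]=\min_{|z-z_0|\le\eta}[u(y,z)-pz]\ge\inf_{z\in\R}[\varphi(y,z)-pz]=:Q(y,p).
\]
Equality holds at $(y_0,p_0)$. Here $Q$ is quadratic and $Q^\sharp=\varphi$. So \eqref{eq:key} gives $\det D^2Q<\nu^2$, a contradiction.
\end{proof}

\subsection{Exit distributions}
Let $(P,\Xi)$ be the state process of type $(\eps,1)$ with absorbing level $a$ in place of $b$, and let $\zeta^*$ be its absorption time. Thus $\Xi$ is reflected at $0$, while $P$ is reflected at $0$ if $\eps=1$ and absorbed there if $\eps=0$. We compute its exit distribution by a Schwarz--Christoffel map. See Dub\'edat \cite{dubedat} for this approach to oblique reflection.

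Define $\theta\in(0,1)$ by $\cos\pi\theta=-\rho$, so that $\sin\pi\theta=\nu$. In the coordinate
\[
\omega=\frac{\rho p-\xi}{\nu}+ip,
\]
the process is a standard planar Brownian motion away from the boundary. The half-strip $\{0<p<a,\ \xi>0\}$ has angle $\pi\theta$ at $(0,0)$ and angle $\pi(1-\theta)$ at $(a,0)$. It is the image of the upper half-plane under
\begin{equation}\label{eq:SC}
\omega(w)=-\frac a\pi\int_0^wt^{\theta-1}(t-1)^{-\theta}\diff t ,
\end{equation}
where arguments are taken in $[0,\pi]$. Write $(p(w),\xi(w))$ for the point that corresponds to $w$. The intervals $(-\infty,0)$, $(0,1)$ and $(1,\infty)$ correspond to the sides $p=0$, $\xi=0$ and $p=a$. The absorbing part of the boundary is therefore parametrized by $\Lambda_\eps$, where $\Lambda_0:=\R\setminus[0,1]$ and $\Lambda_1:=(1,\infty)$. Put
\[
k_0(w,t):=\frac1\pi\im\frac1{t-w},\qquad k_1(w,t):=\frac1\pi\im\frac{(w/t)^\theta}{t-w}.
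\]

\begin{lemma}\label{lem:exit}
Let $\im w>0$, or let $w<0$ and $\eps=1$. Start $(P,\Xi)$ at $(p(w),\xi(w))$, and let $\sigma$ be the first zero of $\Xi$. For every bounded Borel function $h$,
\[
\E\big[h(P_{\zeta^*},\Xi_{\zeta^*});\ \zeta^*<\sigma\big]=\int_{\Lambda_\eps}h(p(t),\xi(t))\,k_\eps(w,t)\diff t .
\]
\end{lemma}

\begin{proof}
It suffices to treat the case where $\phi(t):=h(p(t),\xi(t))$ is smooth with compact support in $\Lambda_\eps$. Put
\begin{equation}\label{eq:Psi}
\Psi(w):=\frac1\pi\int_{\Lambda_\eps}\Big(\frac wt\Big)^{\eps\theta}\frac{\phi(t)}{t-w}\diff t .
\end{equation}
The function $q:=\im\Psi$ is harmonic, bounded, and continuous on the closed half-plane. It equals $\phi$ on $\Lambda_\eps$ and vanishes on $[0,1]$.

If $\eps=1$, then $\Psi$ continues analytically across $(-\infty,0)$, where $e^{-i\pi\theta}\Psi$ is real. In the $\omega$-plane this side is horizontal, and the direction of increasing $p$ is $\rho/\nu+i=-e^{-i\pi\theta}/\nu$. Therefore, on this side,
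\[
\partial_pq=-\frac1\nu\im\Big(e^{-i\pi\theta}\frac{\diff\Psi}{\diff\omega}\Big)=0 .
\]
So for either value of $\eps$, the process $q(P,\Xi)$ stopped at $\zeta^*\wedge\sigma$ is a bounded martingale. Taking expectations proves the lemma.
\end{proof}

\section{Explicit Solution}\label{sec:solution}

\subsection{The dual problem}
Let $\M_{\delta,\eps}$ be the set of functions $M$ on $[0,b]\times[0,a]$ such that
\begin{itemize}
\item[(i)] $M(y,p)+\rho yp$ is $\nu$-concave;
\item[(ii)] $M$ is nonincreasing in $y$ if $\delta=1$;
\item[(iii)] $M$ is nonincreasing in $p$ if $\eps=1$.
\end{itemize}
The \emph{dual} of problem \eqref{eq:V} is obtained by interchanging the two arguments of $G$. Let $(P,\Xi)$ be the state process of type $(\eps,\delta)$ with absorbing level $a$ and absorption time $\zeta^*$. Put
\begin{equation}\label{eq:H}
H(p,\xi):=\sup_{\tau\le\zeta^*}\E^{p,\xi}A(P_\tau,\Xi_\tau),\qquad A(p,\xi):=\max_{0\le y\le b}[y\xi+G(y,p)].
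\end{equation}

\begin{theorem}\label{thm:dual}
Let $G$ be continuous on $[0,b]\times[0,a]$, let $|\rho|<1$, and let $(\delta,\eps)$ be any type. Among the elements of $\M_{\delta,\eps}$ that majorize $G$ there is a smallest one, $M$, and
\begin{equation}\label{eq:both}
V(y,z)=\max_{0\le p\le a}[pz+M(y,p)],\qquad H(p,\xi)=\max_{0\le y\le b}[y\xi+M(y,p)].
\end{equation}
Consequently,
\begin{equation}\label{eq:dual}
\inf_{z\in\R}[V(y,z)-pz]=M(y,p)=\inf_{\xi\in\R}[H(p,\xi)-y\xi],
\end{equation}
and $V$ is given by \eqref{eq:intro}.
\end{theorem}

\begin{proof}
Define $M(y,p):=\inf_z[V(y,z)-pz]$. By Lemma \ref{lem:basic}, this infimum is bounded for $p\in[0,a]$ and equals $-\infty$ for other $p$. Since $V$ is convex in $z$, the first identity in \eqref{eq:both} holds. Since $V\ge g$, we have $M\ge G$.

\emph{Step 1: $M\in\M_{\delta,\eps}$.} Let $T$ be the exit time of $(y-X^1,z-X^2)$ from a neighborhood of $(y,z)$ with compact closure in $(0,b)\times\R$. By \eqref{eq:super} and the monotonicity of $V$ in $z$,
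\[
V(y,z)\ge\E\, V(y-X^1_T,z-X^2_T).
\]
Hence $u(y,z):=V(y,z+\rho y)$ is $\Delta_\nu$-superharmonic on $(0,b)\times\R$. It is convex in $z$, so $u_{yy}\le0$ as a distribution. By continuity, $u$ is concave in $y\in[0,b]$. It follows that
\[
N(y,p):=M(y,p)+\rho yp=\inf_z[u(y,z)-pz]
\]
is an infimum of continuous concave functions of $(y,p)$. It is thus concave and upper semicontinuous. A finite concave function on a rectangle is also lower semicontinuous \cite[Theorem 10.2]{rock}. So $N$ is continuous, and Lemma \ref{lem:legendre} gives (i).

Let $\delta=1$. Start from $(0,z)$, and let $T$ be the first time that $Y=y$. By \eqref{eq:super} and Jensen's inequality,
\[
V(0,z)\ge\E\, V(y,z-X^2_T)\ge V(y,z).
\]
So the concave function $M(\cdot,p)$ is largest at $0$, which gives (ii).

Let $\eps=1$. Then $V(y,z)=V(y,0)$ for $z\le0$. The infimum that defines $M$ can therefore be restricted to $z\ge0$, which gives (iii).

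\emph{Step 2: $M$ is the smallest.} Take $\widetilde M\in\M_{\delta,\eps}$ with $\widetilde M\ge G$, and put $v(y,z):=\max_p[pz+\widetilde M(y,p)]$. Then $v$ is uniformly continuous and $v\ge g$. By (i) and Lemma \ref{lem:legendre}, $v$ is superharmonic on $(0,b)\times\R$ for
\[
\mathcal A:=\tfrac12(\partial_{yy}+2\rho\,\partial_{yz}+\partial_{zz}).
\]
If $\delta=1$, then $v$ is nonincreasing in $y$. If $\eps=1$, then $v(y,z)=\widetilde M(y,0)$ for $z\le0$.

Let $\chi$ be a smooth probability density with compact support in $(0,1)$, and put
\[
v_\eta(y,z):=\iint v(y+\eta r,\,z-\eta r')\chi(r)\chi(r')\diff r\,\diff r' .
\]
On $[0,b-\eta]\times\R$, this function is smooth, has bounded gradient, and satisfies $\mathcal Av_\eta\le0$. Moreover, $\partial_yv_\eta(0,z)\le0$ if $\delta=1$, and $\partial_zv_\eta(y,0)=0$ if $\eps=1$. When $\delta=1$, the process $S^1$ increases only on $\{Y=0\}$; when $\eps=1$, the process $S^2$ increases only on $\{Z=0\}$. For $y<b-\eta$ and $\tau\le\zeta_b$, It\^o's formula therefore gives
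\[
v_\eta(y,Z_0)\ge\E^{y,z}v_\eta\big(Y_{\tau\wedge\zeta_{b-\eta}},Z_{\tau\wedge\zeta_{b-\eta}}\big).
\]
As $\eta\downarrow0$, we have $v_\eta\to v$ uniformly and $\zeta_{b-\eta}\uparrow\zeta_b$. By dominated convergence,
\[
v(y,z)=v(y,Z_0)\ge\E^{y,z}g(Y_\tau,Z_\tau).
\]
This is immediate when $y=b$. Hence $v\ge V$. Since $\widetilde M$ is continuous and concave in $p$, we conclude that $\widetilde M=\inf_z[v-pz]\ge M$.

\emph{Step 3: symmetry.} Interchanging $y$ and $p$ preserves condition (i) and exchanges (ii) with (iii). Steps 1 and 2, applied to problem \eqref{eq:H}, therefore show that $\inf_\xi[H(p,\xi)-y\xi]$ is also the smallest majorant of $G$ in $\M_{\delta,\eps}$. This proves \eqref{eq:dual} and the second identity in \eqref{eq:both}.
\end{proof}

\begin{remark}
The dual variables are marginal values: $p$ is the value of a unit of $Z$, and $\xi$ is the cost of a unit of drawdown. A bound on the slope of the reward in one problem is an absorbing boundary in the other. The proof rests on \eqref{eq:key}. It does not cover drift, discounting or jumps.
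\end{remark}

\subsection{When the dual problem has no free boundary}
From now on $\delta=1$. Let $g_0$ and $g_1$ be continuous on $[0,b]$. We consider two cases.
\begin{itemize}
\item[(A)] $\eps=0$ and $g(y,z)=\max\{g_0(y),\,az+g_1(y)\}$. Here $G=(1-p/a)g_0+(p/a)g_1$.
\item[(B)] $\eps=1$ and $g(y,z)=az+g_1(y)$ for $z\ge0$. Here $G=g_1$.
\end{itemize}

\begin{remark}
Case (A) covers the maximum of any two payoffs, each linear in $(X^1,S^1,X^2)$ plus a continuous function of $Y$, provided that their coefficients of $X^2$ differ. To see this, write $S^1=X^1+Y$ and subtract the linear part of the first payoff, which is a martingale. The remaining linear part is a multiple of a Brownian motion that is not perfectly correlated with $X^1$. In case (B), we have $\E Z_\tau=\E S^2_\tau$, so the reward is equivalent to $aS^2_\tau+g_1(Y_\tau)$.
\end{remark}

Put
\[
A_i(\xi):=\max_{0\le y\le b}[y\xi+g_i(y)],\qquad \xi\ge0,\quad i=0,1.
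\]
Computing $A_i$ amounts to solving the one-dimensional problem $\sup_{\tau\le\zeta_b}\E g_i(Y_\tau)$. Its value is the smallest nonincreasing concave majorant of $g_i$, that is, $\inf_{\xi\ge0}[A_i(\xi)-y\xi]$. Let $i(t)=0$ for $t<0$ and $i(t)=1$ for $t>1$.

\begin{theorem}\label{thm:explicit}
In cases {\rm(A)} and {\rm(B)}, the value function is given by \eqref{eq:intro} with
\begin{equation}\label{eq:wait}
H(p,\xi)=\E^{p,\xi}A(P_{\zeta^*},\Xi_{\zeta^*}).
\end{equation}
We have $H(p,\xi)=H(p,0)$ for $\xi<0$. For $\xi\ge0$,
\begin{equation}\label{eq:Hint}
H(p,\xi)=b\xi+G(b,p)+\int_\xi^\infty\big(b-H_\xi(p,u)\big)\diff u,
\end{equation}
where, for $\im w>0$,
\begin{equation}\label{eq:Hxi}
H_\xi(p(w),\xi(w))=\int_{\Lambda_\eps}A'_{i(t)}(\xi(t))\,k_\eps(w,t)\diff t .
\end{equation}
In case {\rm(A)} with $\rho=0$, we have, for $0<p<a$ and $\xi\ge0$,
\begin{equation}\label{eq:poisson}
H(p,\xi)=\sum_{i=0}^1\frac1{2a}\int_\R\frac{\sin(\pi p/a)\,A_i(|\xi+u|)}{\cosh(\pi u/a)-(-1)^i\cos(\pi p/a)}\diff u .
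\end{equation}
\end{theorem}

\begin{proof}
In both cases $G$ is affine in $p$. Hence $A$ is jointly convex, and it is nondecreasing in $\xi$. For $\tau\le\zeta^*$, we have $\E[\Xi_{\zeta^*}|\F_\tau]\ge\Xi_\tau$. In case (A), we also have $\E[P_{\zeta^*}|\F_\tau]=P_\tau$. In case (B), the function $A$ does not depend on $p$. Jensen's inequality gives $\E A(P_{\zeta^*},\Xi_{\zeta^*})\ge\E A(P_\tau,\Xi_\tau)$, which is \eqref{eq:wait}.

Next, $\Xi_{\zeta^*}=\xi\vee\Sigma-X^2_{\zeta^*}$, where $\Sigma:=\sup_{t\le\zeta^*}X^2_t\ge0$. So $H$ is constant in $\xi\le0$. For $\xi>0$, we have $\{\Sigma<\xi\}=\{\zeta^*<\sigma\}$. Take the left derivative of \eqref{eq:wait} in $\xi$ by bounded convergence, and apply Lemma \ref{lem:exit}. This gives \eqref{eq:Hxi}, whose right-hand side is continuous. As $\xi\to\infty$, we have $A(p,\xi)-b\xi\to G(b,p)$ and $\E(\Sigma-\xi)^+\to0$, uniformly in $p$. Therefore
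\begin{equation}\label{eq:infty}
H(p,\xi)-b\xi\to\E\, G(b,P_{\zeta^*})=G(b,p)\quad\text{uniformly in }p,
\end{equation}
and \eqref{eq:Hint} follows.

If $\rho=0$, then $\Xi$ is independent of $P$ and has the law of $|\xi+W|$, where $W$ is a standard Brownian motion. So \eqref{eq:poisson} is \eqref{eq:wait}, written with the Poisson kernel of the strip $0<p<a$.
\end{proof}

\subsection{The stopping region}
By Step 1 in the proof of Theorem \ref{thm:dual}, the function $H$ is concave along the direction $(1,\rho)$. Its inward derivatives
\[
D_0(\xi):=\lim_{h\downarrow0}\frac{H(h,\xi+\rho h)-H(0,\xi)}h,\qquad
D_1(\xi):=\lim_{h\downarrow0}\frac{H(a-h,\xi-\rho h)-H(a,\xi)}h
\]
therefore exist in $(-\infty,\infty]$. For $0<y<b$, put
\[
I_i(y):=\{\xi\ge0:\ A_i(\xi)=y\xi+g_i(y)\}.
\]
This set is nonempty exactly when $y$ is a stopping point of the one-dimensional problem with reward $g_i$. If, in addition, $g_i$ is differentiable at $y$, then $I_i(y)=\{-g_i'(y)\}$. We set $\inf\emptyset=\infty$.

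\begin{proposition}\label{prop:region}
Let $0<y<b$. In case {\rm(A)},
\begin{align}
V(y,z)=g_0(y)\quad&\Longleftrightarrow\quad z\le\rho y-\inf_{I_0(y)}D_0,\label{eq:r0}\\
V(y,z)=az+g_1(y)\quad&\Longleftrightarrow\quad z\ge\rho y+\inf_{I_1(y)}D_1.\label{eq:r1}
\end{align}
In case {\rm(B)}, the equivalence \eqref{eq:r1} holds for $z\ge0$. It is optimal to stop as soon as one of the applicable inequalities holds, and at $\zeta_b$ at the latest.
\end{proposition}

\begin{proof}
We have $V\ge g_0$ in case (A). So $V(y,z)=g_0(y)$ if and only if $pz+M(y,p)\le g_0(y)$ for all $p\in(0,a]$. Replace $\xi$ by $\xi+\rho p$ in \eqref{eq:dual}. The condition becomes $\rho y-z\ge\sup_{0<p\le a}\inf_\xi R_p(\xi)$, where
\[
R_p(\xi):=\frac{H(p,\xi+\rho p)-H(0,\xi)}p+\frac{H(0,\xi)-y\xi-g_0(y)}p .
\]
Since $H(0,\xi)=A_0(\xi^+)$ and $y>0$, the second numerator is nonnegative and vanishes exactly on $I_0(y)$. Hence, as $p\downarrow0$, the functions $R_p$ increase to $D_0$ on $I_0(y)$ and to $\infty$ elsewhere. Each $R_p$ is continuous. It has compact sublevel sets, because $H-b\xi^+$ is bounded and $0<y<b$. The supremum and the infimum can therefore be interchanged, which proves \eqref{eq:r0}.

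The same argument at $p=a$, where $H(a,\xi)=A_1(\xi^+)$ in both cases, proves \eqref{eq:r1}. The last assertion follows from Lemma \ref{lem:basic}.
\end{proof}

In case (B), the boundary is a weighted Hilbert transform of the one-dimensional data.

\begin{proposition}\label{prop:hilbert}
In case {\rm(B)}, let $w>1$, and suppose that $A_1'$ is H\"older continuous near $\xi(w)$. Then
\[
D_1(\xi(w))=\frac\nu\pi\ {\rm p.v.}\!\int_1^\infty\Big(\frac wt\Big)^\theta\frac{A_1'(\xi(t))}{t-w}\diff t .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:wait} and the strong Markov property, $H$ is a harmonic function of $\omega$ in the open half-strip. Hence
\[
\Phi:=-\frac{H_p+\rho H_\xi}\nu+iH_\xi
\]
is holomorphic in $\omega$. Let $\Psi$ be the function \eqref{eq:Psi} with $\phi(t)=A_1'(\xi(t))$. By \eqref{eq:Hxi}, the difference $\Phi-\Psi$ is a real constant.

Let $\xi\to\infty$ along $p=a/2$. By \eqref{eq:infty} and the interior gradient estimate for harmonic functions, $\Phi\to b(-\rho/\nu+i)=be^{i\pi\theta}/\nu$. By \eqref{eq:SC}, the corresponding point of the half-plane tends to infinity, and its argument tends to $\pi/2$. Rescale $t$ by its modulus. Since $A_1'(\infty)=b$, dominated convergence gives
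\[
\Psi\to\frac b\pi\int_0^\infty\frac{(i/r)^\theta}{r-i}\diff r=\frac{be^{i\pi\theta}}\nu .
\]
So $\Phi=\Psi$. Finally, $D_1$ is the limit of $\nu\re\Phi$ at the side $p=a$, and the Plemelj formula gives the result.
\end{proof}

\section{Bank's Optimization with a Second Source of Risk}\label{sec:bank}

Following \cite{EO}, let $X^1$ be the logarithm of a bank's assets. The bank raises its debt at each new maximum, so that $S^1$ measures its size, and its equity is exhausted when $Y=b$. We let it earn $\alpha\in(0,b)$ per unit of growth and pay an operating cost of $1/2$ per unit of time. Then $-\bar f(y)=\alpha y-y^2/2$. With no second asset, the bank should stop when its drawdown reaches $\alpha$.

\subsection{An independent merger premium}
Suppose that, upon stopping, the bank may accept or decline a merger premium $Z$, which is an independent Brownian motion. This is case (A) with $\rho=0$, $a=1$ and $g_0(y)=g_1(y)=\alpha y-y^2/2$. Put
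\[
n(u):=\frac1\pi\log\coth\frac{\pi|u|}2 .
\]

\begin{proposition}
For $0<y<b$, the point $(y,z)$ is in the stopping region if and only if $y>\alpha$ and
\begin{equation}\label{eq:zstar}
|z|\ge z^*(y):=2\alpha\,n(y-\alpha)+\int_{y-b}^{y+b-2\alpha}n(u)\diff u .
\end{equation}
\end{proposition}

\begin{proof}
We have $I_i(y)=\emptyset$ for $y<\alpha$, and $I_i(y)=\{y-\alpha\}$ for $\alpha\le y<b$. Also $A_i'(\xi)=(\alpha+\xi)\wedge b$. The second derivative of $A_i(|\cdot|)$ is thus the measure $\mu$ that consists of an atom of mass $2\alpha$ at $0$ and Lebesgue measure on $(\alpha-b,b-\alpha)$.

The two kernels in \eqref{eq:poisson} add up to the symmetric probability density
\[
\kappa_p(x)=\frac{\sin\pi p\,\cosh\pi x}{\cosh^2\pi x-\cos^2\pi p}.
\]
By Taylor's formula, for $\xi\ge0$,
\[
H(p,\xi)-H(0,\xi)=\int\mu(\diff r)\int_{|\xi-r|}^\infty\big(x-|\xi-r|\big)\kappa_p(x)\diff x .
\]
As $p$ decreases from $1/2$ to $0$, the ratio $\kappa_p(x)/p$ increases to $\pi\cosh\pi x/\sinh^2\pi x=n''(x)$ for $x>0$. Hence $D_0(\xi)=\int n(\xi-r)\mu(\diff r)$, which is infinite at $\xi=0$. By symmetry, $D_1=D_0$. Now apply Proposition \ref{prop:region}.
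\end{proof}

The function $z^*$ decreases from $\infty$ to a positive limit $z^*(b-)$. So the optimal rule is again a drawdown threshold, but the threshold moves with $Z$. It is close to $\alpha$ when $|Z|$ is large. When $|Z|\le z^*(b-)$, the bank holds on until it reaches the absorbing boundary.

Since $\int_0^\infty n(u)\diff u=1/4$, the value $z^*(y)$ is close to $1/2$ when $y$ is far from both $\alpha$ and $b$. This is the threshold for the merger option alone. In contrast, $z^*(b-)\to1/4$ as $b\to\infty$. For large $b$, imminent ruin halves the range of premiums for which the bank waits, but does not close it.

\subsection{Two correlated running maxima}
Now let the bank have a second business line $X^2$, which earns $a$ per unit of growth of $S^2$. Both lines must be closed at the same time. This is case (B) with $g_1(y)=\alpha y-y^2/2$ and any $\rho\in(-1,1)$.

By Propositions \ref{prop:region} and \ref{prop:hilbert}, the bank continues when $0<y<\alpha$. For $\alpha<y<b$, it stops if and only if
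\[
z\ge\rho y+\frac\nu\pi\ {\rm p.v.}\!\int_1^\infty\Big(\frac wt\Big)^\theta\frac{(\alpha+\xi(t))\wedge b}{t-w}\diff t .
\]
Here $\xi(t)=\frac{a\nu}\pi\int_1^tr^{\theta-1}(r-1)^{-\theta}\diff r$, and $w>1$ solves $\xi(w)=y-\alpha$.

When both lines start at their maxima, the value has a simple form for every $g_1$. Let $y=z=0$, and let
\[
\Gamma:=S^2_{\zeta_1}-X^2_{\zeta_1}
\]
be the drawdown of $X^2$ at the first time that the drawdown of $X^1$ equals $1$. We write $B(\cdot,\cdot)$ for the beta function.

\begin{theorem}\label{thm:ineq}
Let $|\rho|<1$, $y=z=0$ and $a,b>0$. For every continuous $g_1$ on $[0,b]$,
\begin{equation}\label{eq:origin}
\sup_{\tau\le\zeta_b}\E\big[aS^2_\tau+g_1(S^1_\tau-X^1_\tau)\big]=\E\max_{0\le r\le b}\big[ar\Gamma+g_1(r)\big].
\end{equation}
For every $\alpha>0$ and every stopping time with $\E\tau<\infty$,
\begin{equation}\label{eq:ineq}
\E\big[\alpha S^1_\tau+aS^2_\tau\big]\le\sqrt{\alpha^2+2m(\rho)\,\alpha a+a^2}\ \sqrt{\E\tau},
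\end{equation}
and the constant is the best possible. Here
\begin{equation}\label{eq:m}
m(\rho)=\E\Gamma=\frac{1-\rho^2}{\pi^2}\sum_{j=0}^\infty\frac{B(j+2\theta,1-\theta)}{j+\theta},\qquad\theta=\frac{\arccos(-\rho)}\pi .
\end{equation}
\end{theorem}

\begin{proof}
In case (B), the function $M$ is nonincreasing in both variables. So \eqref{eq:both} gives $V(0,0)=M(0,0)=H(0,0)$. By Brownian scaling, $\Xi_{\zeta^*}$ has the law of $a\Gamma$ under $\p^{0,0}$. Thus \eqref{eq:origin} follows from \eqref{eq:wait}.

Take $g_1(r)=\alpha r-cr^2$ with $c>0$. For integrable $\tau$, we have $\E Y_\tau=\E S^1_\tau$ and $\E Y_\tau^2=\E Z_\tau^2=\E\tau$. In particular, $\E\Gamma^2=\E\zeta_1=1$. Let $b\to\infty$ in \eqref{eq:origin}, and apply monotone convergence to each term at $\tau\wedge\zeta_b$. We obtain
\[
\sup_{\E\tau<\infty}\E\big[\alpha S^1_\tau+aS^2_\tau-c\tau\big]=\frac{\E(\alpha+a\Gamma)^2}{4c}=\frac{C^2}{4c},
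\qquad C^2:=\alpha^2+2\alpha a\,\E\Gamma+a^2 .
\]
Minimizing $c\,\E\tau+C^2/(4c)$ over $c$ gives \eqref{eq:ineq}. If \eqref{eq:ineq} held with a constant $C'$, this supremum would be at most $C'^2/(4c)$. Hence $C'\ge C$.

It remains to compute $\E\Gamma=\E S^2_{\zeta_1}$. Apply Lemma \ref{lem:exit} with $a=1$, $\eps=1$, $h=1$ and $w=-x<0$. Put $s=x/(1+x)$. By \eqref{eq:SC}, the starting point is $(0,\xi)$, where
\[
\xi=\frac\nu\pi\int_0^x\frac{u^{\theta-1}}{(1+u)^\theta}\diff u=\frac\nu\pi\int_0^s\frac{r^{\theta-1}}{1-r}\diff r=\frac\nu\pi\sum_{j=0}^\infty\frac{s^{j+\theta}}{j+\theta}.
\]
The lemma gives
\[
\p\big(S^2_{\zeta_1}<\xi\big)=\frac\nu\pi\int_1^\infty\frac{(x/t)^\theta}{t+x}\diff t=\frac\nu\pi\int_0^sr^{\theta-1}(1-r)^{-\theta}\diff r .
\]
So $S^2_{\zeta_1}$ has the law of the series above when $s$ is a beta variable with parameters $(\theta,1-\theta)$. Taking expectations term by term gives \eqref{eq:m}.
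\end{proof}

We end by comparing the extreme correlations. As $\rho\to1$, Doob's inequality gives $\E|S^2_{\zeta_1}-S^1_{\zeta_1}|\to0$, so that $m(\rho)\to1$. The constant tends to $\alpha+a$, as in \cite{DS}. As $\rho\to-1$, only the term $j=0$ in \eqref{eq:m} survives, and $m(\rho)\to1/2$. For $\alpha=a=1$, the constant then tends to the value $\sqrt3$ of \cite{DGM}. Between these cases, $m(0)=8K/\pi^2\approx0.742$, where $K$ is Catalan's constant.

Inequality \eqref{eq:ineq} involves no absorption, yet its constant is an expectation at the time when a trailing boundary is hit. By Theorem \ref{thm:dual}, that boundary is the dual form of the linear reward for $S^2$.

\end{document}
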